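# Trading on Short Articles

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much of the attainable trading profit the SESTM sentiment score of Ke, Kelly, and Xiu (2019) captures on articles of finite length. The benchmark is an oracle that knows the joint law of text and returns. If good and bad news are symmetric, buying on scores above one half and selling on scores below earns at least a fraction $2-\coth 1\approx 0.687$ of the oracle's expected return. This holds for every dictionary, article length, penalty, sentiment distribution, and return link, and the constant cannot be raised. When relative word tones are bounded by $\tau$, the exact constant is $2-\tau\coth\tau$. Without symmetry, the best guarantee available to a trader who does not know the market is exactly $1/2$, and we construct a score that attains it. Our main tool is a sharp inequality between the linear test and the likelihood ratio test for two arbitrary product measures.

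**Key words:** Sentiment Analysis, Short Documents, Topic Modeling, Worst-Case Efficiency, Total Variation, Linear Opinion Pool

## 1 Introduction

A news article says little about its own sentiment. In the newswire corpus of Ke, Kelly, and Xiu (2019, henceforth KKX), a typical article has fewer than twenty sentiment-charged words. A large archive can pin down the meaning of each word, but it cannot lengthen the article on which the next trade is based.

KKX model these words as draws from a mixture of a positive and a negative topic. Their procedure, SESTM, learns the topics from returns and scores new articles by penalized likelihood. It never estimates the distribution of sentiment, or the link from sentiment to returns. Their consistency results for scores and ranks let the length of the new article tend to infinity, and in that limit these omissions cost nothing. At finite length the optimal trade depends on both omitted objects. We ask how large a share of the profit can be lost by ignoring them.

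We give three answers. First, when good and bad news are symmetric, SESTM's buy-or-sell call keeps at least $2-\coth 1=0.6869\ldots$ of the oracle's profit, and this is the exact worst case. If no word is more than three times as frequent in one topic as in the other, the exact worst case is $0.918$. These numbers play the role that the $0.864$ bound of Hodges and Lehmann (1956) plays for rank tests, and they hold at every article length.

Second, the guarantee singles out SESTM's word weights. Among rules that trade on the sign of a sum of transformed word tones, no other rule has a positive guarantee.

Third, without symmetry no rule can guarantee more than one half. A median sort on a new score, the point where the likelihood returns to its neutral level, attains one half.

The nearest earlier results concern two-point testing. The statistic behind SESTM's call is the one proposed by Suresh (2021) for robust testing. He shows that it reaches a small error probability with a constant multiple of the optimal sample size. We hold the sample size fixed and compare advantages over guessing, however small these are. Avital et al. (2026) linearize the likelihood in the same statistic to characterize the total variation distance between product measures up to universal constants; see also Kontorovich (2026). We find the exact share of that distance that the sign of the statistic secures. To our knowledge this constant is new.

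The statistic also averages the posteriors of independent experts. Berend and Kontorovich (2015) bound the error of weighted votes, including votes with linear weights. Neyman and Roughgarden (2022) obtain approximation ratios for averaging under squared loss.

Our main proof is a leave-one-out dual certificate in the sense of Zhu and Duchi (2026). They use integrals of leave-one-out products, as we do, to prove that certain $p$-values are valid. The certificate for our problem and its analysis are new. The result without symmetry rests on the correlation inequality of Harris (1960).

Section 2 sets out the model and describes the results. Section 3 works through examples, and Section 4 concludes. Algorithms, formal statements, and proofs are in the appendix.

## 2 Methodology

### 2.1 Model Setup

Let $O_+$ and $O_-$ be probability vectors on a finite set $S$ of sentiment-charged words. As in KKX, put $F=(O_++O_-)/2$ and $T=(O_+-O_-)/2$. We assume $F_j>0$ and define the *relative tone* of word $j$ by

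$$t_j=T_j/F_j,\qquad |t_j|\le\tau\le 1. \tag{1}$$

An article has sentiment $p\in[0,1]$. We write $\eta=2p-1$ and denote its law by $\pi$. Given $\eta$, the article's $s$ sentiment-charged words are independent draws from $F+\eta T$, and they are independent of the return $y$. Neutral words are independent of everything else. Returns are integrable and demeaned, so $\mathbb Ey=0$. The *link* is $h(x)=\mathbb E[y\mid\eta=x]$.

We treat $s$ as fixed. The constant-factor guarantees below extend, by conditioning, to a random length independent of $(\eta,y)$.

Let $u=(u_1,\dots,u_s)$ list the relative tones of the article's words, and let $P_x$ be its law given $\eta=x$. Under $P_0$ the $u_k$ are independent with mean zero, and

$$\frac{dP_x}{dP_0}=\ell(x):=\prod_{k=1}^s(1+xu_k). \tag{2}$$

A *rule* assigns a position $\varphi\in[-1,1]$ to each article. Its profit and the oracle's profit are

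$$V(\varphi)=\mathbb E[y\varphi]=\int h(x)\,\mathbb E_x\varphi\;\pi(dx),\qquad V^*=\sup_\varphi V(\varphi). \tag{3}$$

The vector $u$ is sufficient, so the supremum may be restricted to functions of $u$. We call $V(\varphi)/V^*$ the *efficiency* of $\varphi$.

We refer to $(\pi,h)$ as the *market*, and distinguish three kinds.

- A market is *monotone* if $h$ is nondecreasing on $[-1,1]$. When $y$ is the demeaned sign of the return, this is the assumption of KKX.
- A market is *centered* if $xh(x)\ge0$ for all $x$.
- A market is *symmetric* if it is centered, $\pi$ is symmetric about zero, and $h$ is odd. The Monte Carlo design of KKX is symmetric.

We never require any symmetry between the two topics.

### 2.2 From Scores to Trades

Given estimates $(\widehat F,\widehat T)$, word counts $d_j$, and a penalty $\lambda>0$, the SESTM score is $\widehat p=(1+\widehat\eta)/2$, where $\widehat\eta$ maximizes

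$$\frac1s\sum_{j\in S}d_j\log(\widehat F_j+x\widehat T_j)+\lambda\log(1-x^2).$$

This function is strictly concave in $x$. Hence $\widehat p-1/2$ has the sign of its derivative at zero, which is the sign of $\sum_jd_j\widehat T_j/\widehat F_j$.

The training step of KKX estimates $(F,\rho T)$, where $\rho$ is an attenuation factor that we assume positive. At these values SESTM's call is

$$\varphi^{\rm S}=\operatorname{sgn}(L),\qquad L=\sum_{k=1}^su_k. \tag{4}$$

It depends on neither $\lambda$ nor $\rho$. We allow any position in $[-1,1]$ when $L=0$.

### 2.3 Efficiency in Symmetric Markets

The oracle trades on the sign of $\int h\ell\,d\pi$, a polynomial of degree up to $s$ in the tones. SESTM keeps only its linear term. Theorem B.2 shows that, in every symmetric market,

$$V(\varphi^{\rm S})\ge c(\tau)V^*,\qquad c(\tau)=2-\tau\coth\tau, \tag{5}$$

and that $c(\tau)$ is the best constant for each $\tau\in(0,1]$. Theorem B.3 adds the effect of estimating the topics.

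The inequality behind (5), Theorem B.1, is not specific to text. Suppose two states are equally likely and any number of experts see conditionally independent signals, with arbitrary and possibly different laws. Choose the state favored by the average of their posteriors. Then

$$\text{accuracy}-\tfrac12\ \ge\ (2-\coth1)\,\big(\text{Bayes accuracy}-\tfrac12\big). \tag{6}$$

### 2.4 Sorting Articles Without Symmetry

When news is lopsided, the task may be to separate rare strong news from a mass of nearly neutral articles. The best test of sentiment $x$ against neutrality asks whether $\ell(x)>1$. Since $\ell$ is log-concave and $\ell(0)=1$, all these tests are thresholds of one statistic, the second point at which $\ell$ crosses the level one. We call it the *crossing score*.

Algorithm 2 buys when the crossing score exceeds its median among neutral articles and sells when it falls below. By Theorem B.5, its efficiency is at least $1/2$ in every centered market. A second version uses $\pi$, has zero expected net position, and has efficiency at least $1/2$ for all monotone links at once. Neither guarantee can be improved by any rule with the same information.

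## 3 Numerical Analysis

The figures in this section are evaluations of closed-form expressions. We use no market data.

### 3.1 Size of the Guarantee

If every ratio $O_{+,j}/O_{-,j}$ lies between $1/R$ and $R$, we may take $\tau=(R-1)/(R+1)$.

**Table 1: Worst-Case Efficiency of SESTM in Symmetric Markets**

| $R$ | 1.5 | 2 | 3 | 5 | 10 | $\infty$ |
|---|---|---|---|---|---|---|
| $c(\tau)$ | 0.987 | 0.963 | 0.918 | 0.856 | 0.786 | 0.687 |

Note: Each entry is the infimum over dictionaries, lengths, and symmetric markets, rounded to three decimals.

### 3.2 Least Favorable Articles

The worst case arises when one decisive word is outweighed by many mild ones. Take $s=20$ and two words. The first has frequency $1/19$ and tone $1$, so it never occurs in the negative topic. The second has tone $-1/18$. Let $\eta=\pm1$ with equal probability, and let $h(x)=x$.

One occurrence of the first word proves that the news is good, yet SESTM buys only after two. If $N\sim\text{Binomial}(20,2/19)$, its efficiency is $\mathbb P(N\ge2)/\mathbb P(N\ge1)\approx0.715$. The bound is therefore nearly attained at a realistic length.

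Symmetry matters. Take $s=2$ and two words with tones $1$ and $-b$, where $b<1$. SESTM sells only if both words are negative. Let $h(x)=x$, and let $\eta$ equal $1$ with probability $\epsilon$ and $-\epsilon/(1-\epsilon)$ otherwise. As $\epsilon\downarrow0$, the efficiency tends to

$$\frac{\mathbb E_1\varphi^{\rm S}-\mathbb E_0\varphi^{\rm S}}{\|P_1-P_0\|_1}.$$

As $b\uparrow1$, this tends to $(1/2)/(3/2)=1/3$. Algorithm 2 thus strictly improves on SESTM's worst case over centered markets.

### 3.3 Comparison Versus Other Word Weights

An equally weighted dictionary gives a word of tone $t$ the weight $\operatorname{sgn}(t)$. Naïve Bayes applied to the two topics gives it the weight $\log\frac{1+t}{1-t}$. Theorem B.4 shows that both rules, thresholded at zero, have no positive guarantee even in symmetric markets.

For some dictionaries these weights have nonzero mean on neutral text. In a long article that drift overwhelms mild sentiment. The weight $t$ has mean zero on neutral text for every dictionary.

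## 4 Conclusion

SESTM's trading call has an exact efficiency guarantee in symmetric markets, however short the articles are. Without symmetry, the crossing score attains the best possible guarantee.

The results have three limits. The oracle operates within the two-topic model, so we do not bound gains from word order or context. We study portfolios that may trade on every article, whereas KKX trade the fifty highest and fifty lowest scores. Finally, we have not determined SESTM's own worst case over centered markets. Section 3.2 shows that it is at most $1/3$.

# Appendix

## A Algorithms

**Algorithm 1** (SESTM's call).

S1. Compute $\widehat L=\sum_{j\in S}d_j\widehat T_j/\widehat F_j$.

S2. Hold $\widehat\varphi=\operatorname{sgn}(\widehat L)$, or any position in $[-1,1]$ if $\widehat L=0$.

**Algorithm 2** (Crossing sort, for given topics).

S1. Choose a reference law $Q$ and contrasts $X_v=X_v(u)$ in one of two ways.

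(a) If $\pi$ is unknown, let $Q=P_0$ and
$$X_v=\operatorname{sgn}(v)\,(\ell(v)-1),\qquad v\in(-1,1)\setminus\{0\}.$$

(b) If $\pi$ is known and gives positive mass to $(-1,1)$, let $q$ be its quantile function and $\bar\ell=\int\ell\,d\pi>0$. Let $Q=\int P_x\,\pi(dx)$ and
$$X_v=\int_v^1\Big(\frac{\ell(q(r))}{\bar\ell}-1\Big)dr,\qquad v\in(0,1).$$

S2. Compute $\xi=\sup\{v:X_v>0\}$. If the set is empty, use the left endpoint of the range of $v$.

S3. Let $\xi_0$ be a median of $\xi$ under $Q$. Hold $\varphi^{\rm C}=1$ if $\xi>\xi_0$ and $\varphi^{\rm C}=-1$ if $\xi<\xi_0$. On $\{\xi=\xi_0\}$, hold a constant position in $[-1,1]$ chosen so that $\mathbb E_Q\varphi^{\rm C}=0$.

## B Statistical Theory

### B.1 Efficiency of Algorithm 1

**Theorem B.1** (Linear Versus Likelihood Ratio Tests). *Let $a_1,\dots,a_s$ be independent, with $\mathbb Ea_k=0$ and $|a_k|\le\tau$, where $0<\tau\le1$. Put*
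$$L=\sum_ka_k,\qquad D=\prod_k(1+a_k)-\prod_k(1-a_k).$$
*If $|\varphi|\le1$ and $\varphi=\operatorname{sgn}(L)$ whenever $L\ne0$, then $\mathbb E[D\varphi]\ge c(\tau)\,\mathbb E|D|$.*

To obtain (6), let $\mu_k$ and $\nu_k$ be the laws of signal $k$ in the two states. Take $a_k=d(\mu_k-\nu_k)/d(\mu_k+\nu_k)$ under the product of the measures $(\mu_k+\nu_k)/2$. Expert $k$ has posterior $(1+a_k)/2$, a rule $\varphi$ has accuracy $\frac12+\frac14\mathbb E[D\varphi]$, and the Bayes accuracy is $\frac12+\frac14\mathbb E|D|$.

**Theorem B.2** (Exact Efficiency). *Under (1), $V(\varphi^{\rm S})\ge c(\tau)V^*$ for every length and every symmetric market. For each $\tau\in(0,1]$, the statement is false with any larger constant, even for two-word dictionaries in which $L$ never vanishes.*

**Theorem B.3** (Estimated Topics). *Let $\widehat F\pm\widehat T$ be fixed probability vectors on $S$. Suppose that, for some $\rho>0$ and $\epsilon\in[0,1)$,*
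$$|\widehat F_j-F_j|\le\epsilon F_j,\qquad|\widehat T_j/\rho-T_j|\le\epsilon\tau F_j\qquad\text{for all }j\in S.$$
*Then, in every symmetric market, $V(\widehat\varphi)\ge c(\tau)V^*-8s\epsilon\,\mathbb E|h(\eta)|$.*

For estimates from an independent training sample, the theorem applies conditionally on that sample. Display (D.32) of KKX is an entrywise bound of the required form.

**Theorem B.4** (Uniqueness of the Weights). *Let $w$ be a real function on $(-1,1)\setminus\{0\}$, and let $\varphi_w=\operatorname{sgn}\sum_kw(u_k)$. The efficiency of $\varphi_w$ has a positive lower bound over all dictionaries with tones in this set, all lengths, and all symmetric markets with $V^*>0$ if and only if $w(t)$ is a positive multiple of $t$.*

### B.2 Efficiency of Algorithm 2

**Theorem B.5** (The Optimal Guarantee Without Symmetry).

1. *Version (a) satisfies $V(\varphi^{\rm C})\ge V^*/2$ in every centered market. Version (b) satisfies $V(\varphi^{\rm C})\ge V^*/2$ for every monotone link.*
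2. *For any $\tau\in(0,1]$ and $c>1/2$, there are a dictionary satisfying (1) and a length for which no rule has efficiency at least $c$ in all centered markets. The same holds for monotone markets with uniform $\pi$.*
3. *In every centered market, $V(\varphi^{\rm S})\ge\min\{P_0(L>0),P_0(L<0)\}\,V^*$.*

## C Mathematical Proofs

### C.1 Proof of Theorem B.1

We may assume $\tau<1$. The case $\tau=1$ follows by applying the result to $ra_1,\dots,ra_s$ with the same $\varphi$ and letting $r\uparrow1$.

Define
$$\delta(a)=a\coth a-1,\qquad z(a)=\operatorname{artanh}a-a.$$
The function $z$ is odd and increasing. For $a>0$ and $Z\ge0$, define
$$\omega(a,Z)=\begin{cases}1,&a\ge Z,\\[2pt] 1-\sinh(Z-a)/\sinh Z,&a<Z.\end{cases}$$
We begin with a deterministic estimate.

**Lemma C.1.** *Let $0<a\le\tau<1$ and $\kappa\ge a$. Let $(b_j)$ be a finite, possibly empty, family in $(0,\tau]$. Put*
$$A(x)=\frac12\sum_j\log\frac{1-b_j^2x^2}{1-b_j^2},\qquad B(x)=\sum_jz(b_jx),\qquad Z=B(1),$$
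*and $H=\int_0^1e^{A(x)}\cosh(\kappa x-B(x))\,dx$. Then*
$$\delta(\tau)\,\omega(a,Z)\,H\ \ge\ \delta(a)\,\frac{\sinh a}{a}\,\cosh Z.$$

*Proof.* For $Z>0$, the function $\omega(\cdot,Z)$ is concave and tends to zero at the origin. Thus $\omega(a,Z)\ge(a/\tau)\,\omega(\tau,Z)$, which also holds for $Z=0$. Moreover, $\delta(a)/a=\coth a-1/a$ is increasing. Together these give $\delta(\tau)\omega(a,Z)\ge\delta(a)\omega(\tau,Z)$, so it suffices to show
$$\omega(\tau,Z)\,H\ge\frac{\sinh a}{a}\cosh Z. \tag{C.1}$$

Put $\zeta=Z/\tau$. We have $A(1)=0$ and, on $[0,1]$,
$$-xA'(x)=\sum_j\frac{b_j^2x^2}{1-b_j^2x^2}\ge\frac1\tau\sum_j\frac{b_j^3x^2}{1-b_j^2x^2}=\frac{B'(x)}\tau.$$
Hence
$$\int_0^1A(x)\,dx=\int_0^1-xA'(x)\,dx\ge\zeta. \tag{C.2}$$

*Case 1: $\zeta\le1/2$.* Here $\omega(\tau,Z)=1$. Convexity of $\log\cosh$ and $\kappa\ge a$ give
$$\cosh(\kappa x-B)\ge\cosh(ax)\,e^{-B\tanh(ax)}.$$
Apply Jensen's inequality with the density $a\cosh(ax)/\sinh a$ on $[0,1]$:
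$$\log\frac{aH}{\sinh a}\ge\frac1{\sinh a}\int_0^1\big[aA\cosh(ax)-aB\sinh(ax)\big]dx.$$
The first term integrates to $\int_0^1-A'\sinh(ax)\,dx\ge a\zeta\ge aZ$, by (C.2). Since $B\le Z$, the second integrates to at most $Z(\cosh a-1)$. Therefore
$$\log\frac{aH}{\sinh a}\ge Z\Big(\frac a{\sinh a}-\tanh\frac a2\Big)\ge Z\Big(\frac1{\sinh1}-\tanh\frac12\Big)\ge\frac Z4.$$
As $Z\le1/2$, we have $Z/4\ge Z^2/2\ge\log\cosh Z$. This proves (C.1).

In the remaining cases we use $H\ge e^\zeta$, which follows from $\cosh\ge1$, Jensen's inequality, and (C.2). We also use $\sinh a/a\le\sinh\tau/\tau\le\sinh1$.

*Case 2: $1/2<\zeta\le1$.* Again $\omega(\tau,Z)=1$. The right side of (C.1) is at most
$$\sinh1\cosh\zeta\le\tfrac12(1+e^{-1})\sinh(1)\,e^\zeta<e^\zeta.$$

*Case 3: $\zeta>1$.* Now $\omega(\tau,Z)=2\sinh(\tau/2)\cosh(Z-\tau/2)/\sinh Z$. Using $\sinh(\tau\zeta)\le\tau\sinh\zeta$, we get
$$\frac{\sinh\tau\cosh Z}{\tau\,\omega(\tau,Z)}=\frac{\sinh Z}{\tau\,(1-\tanh Z\tanh(\tau/2))}\le\frac{\sinh\zeta}{1-\tanh(1/2)}\le\frac{1+e}4\,e^\zeta<e^\zeta.$$
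This completes the proof of the lemma. □

We turn to the theorem. We have $D\varphi\ge|D|-2|D|\mathbf 1\{LD\le0\}$. Since $\mathbb ED=0$, we also have $\mathbb E|D|=2\,\mathbb ED_+$. As $c(\tau)=1-\delta(\tau)$, it is enough to prove
$$\mathbb E\big[|D|\mathbf 1\{LD\le0\}\big]\le\delta(\tau)\,\mathbb ED_+. \tag{C.3}$$
We construct a variable $J\ge0$ such that $\mathbb EJ\le\mathbb ED_+$ and $|D|\le\delta(\tau)J$ on $\{LD\le0\}$.

**Step 1: The certificate.** Put
$$\psi_k=\operatorname{artanh}a_k,\qquad\Psi=\sum_k\psi_k,\qquad G=\prod_k(1-a_k^2)^{1/2},$$
so that $D=2G\sinh\Psi$. Define $\Theta:\mathbb R^2\to[0,1]$ by
$$\Theta(L,\Psi)=\begin{cases}1,&L\ge0,\ \Psi\ge0,\ (L,\Psi)\ne(0,0),\\[2pt] \sinh\Psi/\sinh(\Psi-L),&L<0<\Psi,\end{cases}$$
and elsewhere by $\Theta(-L,-\Psi)=1-\Theta(L,\Psi)$.

Strictly decreasing both arguments cannot increase $\Theta$. This is clear if the initial value is $1$, or if the final point is in the closed third quadrant and is not the origin, since $\Theta=0$ there. Otherwise both points lie in the open second quadrant, or both lie in the open fourth. In the second quadrant, $1/\Theta=\cosh L+\coth\Psi\,\sinh|L|$, which gives the claim. The fourth follows by symmetry.

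Let $\theta=\Theta(L,\Psi)$ and $\theta_k=\Theta(L-a_k,\Psi-\psi_k)$. Define
$$I_k=\int_{-1}^1\prod_{j\ne k}(1+xa_j)\,dx,\qquad J=\sum_ka_kI_k(\theta-\theta_k).$$
Every term of $J$ is nonnegative, by the monotonicity just shown. The product rule gives $\sum_ka_kI_k=D$. The factor $I_k\theta_k$ does not involve $a_k$, so $\mathbb E[a_kI_k\theta_k]=0$. Hence
$$\mathbb EJ=\mathbb E[\theta D]\le\mathbb ED_+.$$

It remains to show $|D|\le\delta(\tau)J$ when $LD\le0$ and $D\ne0$. Changing the signs of all $a_k$ preserves $J$ and $|D|$, so we assume $L\le0<\Psi$. Put $K=\{k:a_k>0\}$ and
$$\Delta=\Psi-L=\sum_kz(a_k),\qquad\Delta_+=\sum_{k\in K}z(a_k),\qquad Z_k=\Delta_+-z(a_k)\quad(k\in K).$$
Then $0<\Psi\le\Delta\le\Delta_+$ and $\theta=\sinh\Psi/\sinh\Delta$.

**Step 2: Removing a positive term.** We claim that, for $k\in K$,
$$\theta-\theta_k\ge\theta\,\omega(a_k,Z_k). \tag{C.4}$$
If $\Psi\le\psi_k$, then $\theta_k=0$ and the claim holds.

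Otherwise put $\Delta'=\Delta-z(a_k)$, so that $a_k<\Delta'\le Z_k$. For $b>0$, the map $r\mapsto\sinh(r-b)/\sinh r$ is increasing on $(b,\infty)$. Using this twice,
$$\frac{\theta_k}\theta=\frac{\sinh(\Psi-\psi_k)}{\sinh\Psi}\cdot\frac{\sinh\Delta}{\sinh\Delta'}\le\frac{\sinh(\Delta-\psi_k)}{\sinh\Delta'}=\frac{\sinh(\Delta'-a_k)}{\sinh\Delta'}\le\frac{\sinh(Z_k-a_k)}{\sinh Z_k}.$$
This is (C.4).

**Step 3: A lower bound for $I_k$.** Fix $k\in K$. Define $A$ and $B$ as in Lemma C.1 from the family $(a_j)_{j\in K\setminus\{k\}}$, so that $B(1)=Z_k$.

For $j\notin K$ and $|x|\le1$, concavity in $x$ gives
$$\log(1+xa_j)\ge\tfrac12\log(1-a_j^2)+x\psi_j.$$
For $j\in K\setminus\{k\}$ we use the identity
$$\log(1+xa_j)=\tfrac12\log(1-x^2a_j^2)+xa_j+z(xa_j).$$
Since $\prod_{j\ne k}(1-a_j^2)^{1/2}=G\cosh\psi_k$, we obtain
$$\prod_{j\ne k}(1+xa_j)\ge G\cosh\psi_k\;e^{A(x)+B(x)-\kappa x},\qquad\kappa=-\sum_{j\in K\setminus\{k\}}a_j-\sum_{j\notin K}\psi_j.$$
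For $j\notin K$ we have $\psi_j\le a_j$, so $\kappa\ge a_k-L\ge a_k$.

The function $A$ is even, $B$ is odd, and $a_k\cosh\psi_k=\sinh\psi_k$. Integrating over $[-1,1]$ gives
$$a_kI_k\ge2G\sinh\psi_k\,H, \tag{C.5}$$
with $H$ as in Lemma C.1.

**Step 4: Summation.** Expanding $\sinh(\psi_k-a_k)$ shows that
$$\sinh z(a_k)=\sinh\psi_k\Big(\cosh a_k-\frac{\sinh a_k}{a_k}\Big)=\sinh\psi_k\;\delta(a_k)\,\frac{\sinh a_k}{a_k}.$$
Thus (C.4), (C.5), and Lemma C.1 imply, for $k\in K$,
$$\delta(\tau)\,a_kI_k(\theta-\theta_k)\ge2G\theta\,\sinh z(a_k)\cosh Z_k.$$

For nonnegative numbers $z_k$ with sum $\Sigma$, we have $\sinh\Sigma\le\sum_k\sinh z_k\cosh(\Sigma-z_k)$. This follows by induction from the addition formula for $\sinh$ and the inequality $\cosh\alpha\cosh\beta\le\cosh(\alpha+\beta)$ for $\alpha,\beta\ge0$. Summing over $K$ and discarding the other terms of $J$, we conclude that
$$\delta(\tau)J\ge2G\theta\sinh\Delta_+\ge2G\theta\sinh\Delta=2G\sinh\Psi=D.$$
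This proves (C.3) and the theorem. □

### C.2 Proof of Theorem B.2

In a symmetric market, (2) and (3) give
$$V(\varphi)=\int_{(0,1]}h(x)\,\mathbb E_0\big[(\ell(x)-\ell(-x))\varphi\big]\,\pi(dx),$$
with $h\ge0$ on $(0,1]$. Apply Theorem B.1 to $a_k=xu_k$ under $P_0$. The sign of $\sum_ka_k$ does not depend on $x$, so
$$V(\varphi^{\rm S})\ge c(\tau)\int_{(0,1]}h(x)\,\mathbb E_0|\ell(x)-\ell(-x)|\,\pi(dx)\ge c(\tau)V^*.$$

For sharpness, let $s\ge3$ and take two words with
$$F_1=\frac1{s-1},\quad t_1=\tau,\qquad F_2=\frac{s-2}{s-1},\quad t_2=-\frac\tau{s-2}.$$
Let $\eta=\pm1$ with equal probability and $h(x)=x$. If $N$ counts the first word, then $L=\tau((s-1)N-s)/(s-2)$. This never vanishes, and it is positive exactly when $N\ge2$.

As $s\to\infty$, the law of $N$ under $P_{\pm1}$ tends to Poisson$(1\pm\tau)$. Hence
$$V(\varphi^{\rm S})=P_1(N\ge2)-P_{-1}(N\ge2)\to2e^{-1}(2\sinh\tau-\tau\cosh\tau),$$
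$$V^*\ge P_1(N\ge1)-P_{-1}(N\ge1)\to2e^{-1}\sinh\tau.$$
The ratio of these limits is $2-\tau\coth\tau$. □

### C.3 Proof of Theorem B.3

Put $\gamma=(1-\epsilon)/(1+\epsilon)$ and $\widetilde T=\gamma\widehat T/\rho$. The entries of $\widetilde T$ sum to zero, and
$$|\widetilde T_j|\le(1-\epsilon)\tau F_j\le\tau\widehat F_j,\qquad|\widetilde T_j-T_j|\le3\epsilon F_j.$$

Consider the model with word probabilities $\widehat F+x\widetilde T$ and the same market. Denote its profits by $\widetilde V$. In this model $\widehat\varphi$ is exactly the rule (4), so the proof of Theorem B.2 gives $\widetilde V(\widehat\varphi)\ge c(\tau)\widetilde V^*$.

For every $x$, the two laws of a single word differ by at most $4\epsilon$ in $\ell^1$. The two laws of a word sequence therefore differ by at most $4s\epsilon$. By (3), $|\widetilde V(\varphi)-V(\varphi)|\le4s\epsilon\,\mathbb E|h(\eta)|$ for every rule. Applying this to $\widehat\varphi$ and to the oracle proves the claim. □

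### C.4 Proof of Theorem B.4

Sufficiency is Theorem B.2. For necessity, fix $a,b\in(0,1)$ and take two words with tones $a$ and $-b$ and frequencies $b/(a+b)$ and $a/(a+b)$.

Suppose $\mathbb E_0w(u_1)\ne0$. Choose $x>0$ so small that $\mathbb E_xw(u_1)$ and $\mathbb E_{-x}w(u_1)$ have the same nonzero sign. Let $\eta=\pm x$ with equal probability and $h=\operatorname{sgn}$. As $s\to\infty$, the law of large numbers gives $V(\varphi_w)\to0$ and $V^*\to1$.

A positive guarantee therefore forces $bw(a)+aw(-b)=0$ for all $a$ and $b$, so $w(t)/t$ is constant. A nonpositive constant gives nonpositive profit at $s=1$. □

### C.5 Proof of Theorem B.5

Call a function of $u$ *increasing* if it is nondecreasing in each coordinate. Harris's inequality states that two bounded increasing functions of independent real variables have nonnegative covariance (Harris, 1960; Esary et al., 1967).

**Part 1.** We first verify four properties for both versions of Algorithm 2.

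(i) Increasing functions have nonnegative covariance under $Q$.

(ii) Each $X_v$ is increasing, and $\mathbb E_QX_v=0$.

(iii) If $v'<v$ and $X_v>0$, then $X_{v'}>0$.

(iv) $V(\varphi)=\int\mathbb E_Q[X_v\varphi]\,\nu(dv)$ for a nonnegative measure $\nu$ that does not depend on $\varphi$.

*Version (a).* Property (i) is Harris's inequality, and (ii) follows from (2). For (iii), $X_v$ has the sign of $v^{-1}\log\ell(v)$. This is nonincreasing in $v$ because $\log\ell$ is concave and vanishes at zero. Since $\int h\,d\pi=0$, property (iv) holds with $\nu=|h|\pi$ on $[-1,1]\setminus\{0\}$, where $X_{\pm1}$ are defined by continuity.

*Version (b).* For every $r$,
$$P_x(u_1>r)=P_0(u_1>r)+x\,\mathbb E_0[u_1\mathbf 1\{u_1>r\}].$$
The last expectation is nonnegative, so $\mathbb E_x\alpha$ is nondecreasing in $x$ for every increasing $\alpha$. For increasing $\alpha$ and $\beta$, both terms of
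$$\operatorname{Cov}_Q(\alpha,\beta)=\mathbb E\operatorname{Cov}(\alpha,\beta\mid\eta)+\operatorname{Cov}(\mathbb E_\eta\alpha,\mathbb E_\eta\beta)$$
are then nonnegative. This is (i).

For (ii), the mean is zero because $\mathbb E_Q[\ell(x)/\bar\ell]=1$. Suppose raising one tone from $t$ to $t'$ changes $\ell$ to $\tilde\ell$. The identity
$$(1+xt')(1+x't)-(1+xt)(1+x't')=(x-x')(t'-t)$$
gives $\tilde\ell(x)\ell(x')\ge\ell(x)\tilde\ell(x')$ for $x\ge x'$. Set $x=q(r)$ and $x'=q(r')$, and integrate over $r'<v<r$. The result says that $\int_v^1\ell(q(r))\,dr/\bar\ell$ does not decrease when the tone is raised.

For (iii), the function $r\mapsto\ell(q(r))/\bar\ell-1$ is quasi-concave and has integral zero. Suppose $X_v>0\ge X_{v'}$. Its integrals over $(0,v')$, $(v',v)$, and $(v,1)$ are then nonnegative, negative, and positive. This contradicts quasi-concavity.

For (iv), write
$$V(\varphi)=\mathbb E_Q\Big[\varphi\int_0^1h(q(r))\Big(\frac{\ell(q(r))}{\bar\ell}-1\Big)dr\Big]$$
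and integrate by parts. We may take for $\nu$ the Stieltjes measure of the bounded nondecreasing function $h\circ q$.

We now treat both versions together. By (iii) and continuity in $v$, we have $\{X_v>0\}=\{\xi>v\}$. By (ii), $\xi$ is increasing. So is $\chi=(1+\varphi^{\rm C})/2$, and $\mathbb E_Q\chi=1/2$.

If $v<\xi_0$, then $X_v>0$ wherever $\chi>0$. Property (i) gives
$$\mathbb E_Q[X_v\chi]=\mathbb E_Q[(X_v)_+\chi]\ge\tfrac12\mathbb E_Q(X_v)_+.$$
If $v\ge\xi_0$, then $X_v\le0$ wherever $\chi<1$. Both $(X_v)_-$ and $1-\chi$ are decreasing, so
$$\mathbb E_Q[X_v\chi]=\mathbb E_Q[(X_v)_-(1-\chi)]\ge\tfrac12\mathbb E_Q(X_v)_-.$$
Since $X_v$ has mean zero, in both cases
$$\mathbb E_Q[X_v\varphi^{\rm C}]\ge\tfrac12\mathbb E_Q|X_v|.$$
In version (a), this extends to $v=\pm1$ by continuity. By (iv),
$$V(\varphi^{\rm C})\ge\tfrac12\int\mathbb E_Q|X_v|\,\nu(dv)\ge\tfrac12V^*.$$

**Part 2.** Take two equally frequent words with tones $\pm\tau$, and fix a rule $\varphi$. We use the following markets.

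- In the centered class, $h(x)=x$, and $\eta$ equals $1$ with probability $\epsilon$ and $-\epsilon/(1-\epsilon)$ otherwise. Put $Q=P_0$.
- In the monotone class with uniform $\pi$, $h(x)=\mathbf 1\{x>1-2\epsilon\}-\epsilon$. Put $Q=\int P_x\,\pi(dx)$.

Each class also contains the mirror image of its market under $(\eta,y)\mapsto(-\eta,-y)$. As $\epsilon\downarrow0$, the efficiencies of $\varphi$ in the market and in its mirror image tend to
$$\frac{\mathbb E_1\varphi-\mathbb E_Q\varphi}{\|P_1-Q\|_1}\qquad\text{and}\qquad\frac{\mathbb E_Q\varphi-\mathbb E_{-1}\varphi}{\|P_{-1}-Q\|_1}.$$
The denominators are equal, and the numerators sum to at most $2$. One of the two limits is therefore at most $1/\|P_1-Q\|_1$. As $s\to\infty$, we have $L/s\to\tau^2x$ under $P_x$, so $\|P_1-Q\|_1\to2$. The claim follows by taking $s$ large.

**Part 3.** Use the contrasts of version (a), and put $\chi=(1+\varphi^{\rm S})/2$. For $v>0$ we have $\ell(v)\le e^{vL}$, so $X_v\le0$ wherever $\chi<1$. By Harris's inequality,
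$$\mathbb E_0[X_v\varphi^{\rm S}]=2\,\mathbb E_0[(X_v)_-(1-\chi)]\ge2\,\mathbb E_0[(X_v)_-\mathbf 1\{L<0\}]\ge P_0(L<0)\,\mathbb E_0|X_v|.$$
For $v<0$, reversing all signs gives the same bound with $P_0(L>0)$. Property (iv) completes the proof. □
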